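# How Fast Do the Generalization Gaps of Deep Residual Networks Converge in the Deep-Layer Limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep residual network (ResNet) and its continuous-time limit are known to obey compatible generalization bounds of order $1/\sqrt S$, where $S$ is the sample size. We ask whether the generalization gaps themselves agree on this scale. We bound their difference uniformly over weights, widths, input dimensions and data distributions. For activation functions with a Lipschitz derivative, the worst-case difference at depth $L$ has exact order $1/(L\sqrt S)$. For ReLU, leaky ReLU and soft thresholding it is
$$\min\Big\{\frac1L,\ \frac{1}{(\log^*L)!\,\sqrt S}\Big\}$$
up to a factor $e^{O(\log^*L)}$, where $\log^*$ is the iterated logarithm. Thus the gaps converge on their natural scale uniformly in $S$, but a corner in the activation makes this slower than any fixed iterate of the logarithm. The lower bound uses weights that are constant in time. The proofs rest on a localized Rademacher complexity estimate and a matching interpolation theorem. These also determine, to the same precision, the dimension-free minimax regression rate of ResNets with such activations.

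## 1. Introduction

Residual networks [2] with step size $T/L$ are Euler schemes for a controlled differential equation [3, 4, 5]. Their states converge as the depth $L$ grows [6], at rate $1/L$ when the weights are regular in time [7]. It is therefore tempting to read the statistical behavior of a deep ResNet from its limit. Experiments suggest caution, since a trained neural ODE can depend strongly on its solver [16].

Several generalization bounds are available. Norm-based Rademacher estimates for discrete networks appear in [11, 12]. Marion [8] and Bleistein and Guilloux [9] treated discrete and continuous models by covering numbers, and Hanson and Raginsky [10] treated neural ODEs by series expansions. Huang, Sun and Wu [1] obtained bounds of order $1/\sqrt S$ with the same leading term in both settings, for a broad class of activations. They also observed numerically that the gaps at different depths approach each other.

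Equal upper bounds do not imply that the gaps are close. The state error shows that the two gaps differ by $O(1/L)$, but this is negligible against $1/\sqrt S$ only if $L\gg\sqrt S$. We therefore ask the following question about the networks of [1].

> *Does a depth independent of the sample size suffice for a ResNet to have the generalization gap of its limit, up to a small multiple of $1/\sqrt S$? If so, which depth?*

We have not found this question in the literature. Our contributions are as follows.

1. We show that such a depth exists for every activation considered in [1]. It is independent of the widths, the input dimension and the distribution.
2. We determine it. For accuracy $\eta/\sqrt S$, it has order $1/\eta$ when the activation has a Lipschitz derivative. When the activation has a corner, it is a tower of twos of height $(1+o(1))\log(1/\eta)/\log\log(1/\eta)$.
3. For activations with a corner, we show that the dimension-free minimax regression risk is $e^{O(\log^*S)}/((\log^*S)!\sqrt S)$. The rate $1/\sqrt S$ can thus be improved for the excess risk, but only barely.

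Section 2 formulates the problem. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2. Notations and problem formulation

### 2.1. Notations

For a matrix, $\|\cdot\|_\infty$ is the largest $\ell^1$ norm of a row. We write $u_+=\max\{u,0\}$, and $\operatorname{aco}A$ for the closed absolutely convex hull of $A$. For a distribution $\mathfrak D$ and an i.i.d. sample $\mathcal S=\{(\mathrm d_{(s)},\mathrm g_{(s)})\}_{s=1}^S$, the population and sample means are $P$ and $P_S$. We set $\|f\|_S^2=P_Sf^2$. The empirical Rademacher complexity is
$$\mathscr R_{\mathcal S}(\mathcal G)=\mathbb E_\sigma\sup_{f\in\mathcal G}\frac1S\sum_s\sigma_sf(\mathrm d_{(s)},\mathrm g_{(s)}).$$

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. For $x\ge2$ and $a>0$, define
$$x^*=\log^*x=\min\{j:\operatorname{tow}(j)\ge x\},\qquad \rho_a(x)=\frac{a^{x^*}}{(x^*)!}.$$
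We will use the following elementary facts without comment.

- We have $(k/e)^k\le k!\le k^k$.
- Constant factors and bounded shifts of $x^*$ can be absorbed by changing $a$.
- The function $\rho_a(x)$ decays more slowly than any negative power of $x$, and it is nonincreasing if $a\le1$.

The letters $c,C$ denote positive constants that depend only on $T,B,R,\psi$ below. They may change from line to line.

### 2.2. Discrete- and continuous-time ResNets

Let $\tau=T/L$ and $t_l=l\tau$. Following [1], we consider
$$\mathrm x^{l+1}=\mathrm x^l+\tau\big[\mathrm W^l\psi(\mathrm V^l\mathrm x^l+\mathrm b^l)+\mathrm c^l\big],\qquad \mathrm x^0=\psi(\mathrm U\mathrm d+\mathrm a),\tag{2.1}$$
$$\dot{\mathbf x}(t)=\mathbf W(t)\psi\big(\mathbf V(t)\mathbf x(t)+\mathbf b(t)\big)+\mathbf c(t),\qquad \mathbf x(0)=\psi(\mathrm U\mathrm d+\mathrm a).\tag{2.2}$$
The input has dimension $n_{\mathrm d}$, the state has dimension $n$, and there are $m$ hidden units. We write $\Theta$ for the parameters of (2.2). The network $\mathrm x^L(\cdot;\Theta)$ is (2.1) with these parameters sampled at $t_0,\dots,t_{L-1}$.

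We work under the assumptions of [1].

- **(A1)** $\|\mathrm d\|_2+\|\mathrm g\|_2\le R$ almost surely.
- **(A2)** Every weight matrix and bias vector has $\|\cdot\|_\infty$ norm at most $B$, at every layer or time. In (2.2), each of the paths $\mathbf V,\mathbf W,\mathbf b,\mathbf c$ also satisfies $\int_0^T(\|\mathbf V\|_\infty^2+\|\dot{\mathbf V}\|_\infty^2)\,dt\le B^2$.
- **(A3)** $\psi$ is nondecreasing and Lipschitz, with $\psi(0)=0$. This is the class $\mathscr A(\mathbb R)$ of [1].
- **(A4)** The loss $\ell(\mathrm x,\mathrm g)$ is continuous and depends on $\mathrm x$ through its first $q\le n$ coordinates. It is $B_\kappa$-Lipschitz in them for the Euclidean norm on $[-M,M]^q$, where $M$ is the state bound of Lemma 4.1.

The case $q=n$ of (A4) is the one in [1]. Constant parameters of norm at most $B_0=B/\max\{1,\sqrt T\}$ satisfy (A2).

The output classes of (2.1) and (2.2) are $\mathcal F^L$ and $\mathcal F^T$. Their first coordinates form $\mathcal F^L_1$ and $\mathcal F_1^T$. These classes are separable in the uniform norm, so the suprema below are measurable.

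### 2.3. The discrepancy between the generalization gaps

The generalization gap of $f$ is $GE_{\mathcal S}(f)=(P-P_S)\,\ell(f(\mathrm d),\mathrm g)$. We study
$$\delta_{L,\mathcal S}=\sup_\Theta\big|GE_{\mathcal S}(\mathrm x^L(\cdot;\Theta))-GE_{\mathcal S}(\mathbf x(T;\cdot;\Theta))\big|,$$
where $\Theta$ ranges over the parameters allowed by (A2). The supremum covers weights chosen from the data.

For two-sided statements we fix the square loss $\ell(\mathrm x,\mathrm g)=(\mathrm x_1-\mathrm g_1)^2$ and put
$$\Delta(L,S)=\sup_{n_{\mathrm d},\,n,\,m}\ \sup_{\mathfrak D\text{ satisfying (A1)}}\mathbb E\,\delta_{L,\mathcal S}.$$

## 3. Main results

We first name the feature of the activation that governs the answer.

**Definition 3.1.** The activation $\psi$ *has a corner* if there are $|u_0|<B_0$ and $v_0>0$ such that $\psi$ is affine on $[u_0-v_0,u_0]$ and on $[u_0,u_0+v_0]$, with different slopes.

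ReLU and leaky ReLU have a corner. So do the activations TReLU, TEReLU and soft thresholding of [1], provided that their positive threshold is below $B_0$.

Our first tool bounds the complexity of differences of nearby networks.

**Proposition 3.2 (Localized complexity).** Assume (A1)–(A4) and let $D\ge2$. Let $\mathcal G_D$ consist of the functions $\ell(f(\mathrm d),\mathrm g)-\ell(f'(\mathrm d),\mathrm g)$ with
$$f,f'\in\mathcal F^T\cup\bigcup_L\mathcal F^L,\qquad \max_{i\le q}\|f_i-f_i'\|_S\le1/D.$$
Then $\mathscr R_{\mathcal S}(\mathcal G_D)\le qB_\kappa\,\rho_C(D)/\sqrt S$.

*Proof.* See Section 4.1. ∎

The second tool is a matching construction.

**Proposition 3.3 (Interpolation).** Assume (A2) and (A3), and let $\psi$ have a corner. For every $N=2^\nu\ge2$ there are a set $X$ of $N$ points in $\{\mathrm d\in\mathbb R^{2\nu}:\|\mathrm d\|_2\le R/2\}$ and widths $n,m=O(N^2\log N)$ with the following property. Every function $F$ on $X$ with
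$$\max_X|F|\le\rho_c(N)/\sqrt N$$
is the restriction of a member of $\mathcal F_1^T$. It is also the restriction of a member of $\mathcal F_1^L$, for every $L\ge N^*$.

*Proof.* See Section 4.2. ∎

Taking $X$ as the sample, with $D^2\le N<2D^2$ and a linear loss, shows that Proposition 3.2 is sharp up to the value of $C$. We now state the three theorems.

**Theorem 3.4 (The gaps always converge).** Assume (A1)–(A4). For all $L\ge2$ and $S\ge1$,
$$\mathbb E\,\delta_{L,\mathcal S}\le qB_\kappa\min\Big\{\frac CL,\ \frac{\rho_C(L)}{\sqrt S}\Big\}.$$
Moreover, for $\eta\in(0,1)$, with probability at least $1-\eta$,
$$\delta_{L,\mathcal S}\le\mathbb E\,\delta_{L,\mathcal S}+\frac{C\sqrt q\,B_\kappa}{L}\sqrt{\frac{\log(1/\eta)}{S}}.$$

**Theorem 3.5 (Activations with a corner).** Assume (A2) and (A3), and let $\psi$ have a corner. For all $L\ge2$ and $S\ge1$,
$$\min\Big\{\frac{c^{L^*}}L,\ \frac{\rho_c(L)}{\sqrt S}\Big\}\le\Delta(L,S)\le\min\Big\{\frac CL,\ \frac{\rho_C(L)}{\sqrt S}\Big\}.$$
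In particular,
$$\sup_S\sqrt S\,\Delta(L,S)=(\log^*L)^{-(1+o(1))\log^*L}\qquad(L\to\infty).$$
The lower bound holds with time-independent weights, $n_{\mathrm d}=O(\log L)$ and $n,m=O(L^4\log L)$.

**Theorem 3.6 (Smooth activations).** Assume (A2) and (A3), and let $\psi$ have a Lipschitz derivative. For all $L\ge2$ and $S\ge1$,
$$\frac{c}{L\sqrt S}\le\Delta(L,S)\le\frac{C}{L\sqrt S}.$$

*Proof.* Theorems 3.4 and 3.5 are proved in Section 4.3, and Theorem 3.6 in Section 4.4. ∎

The propositions also determine the difficulty of regression. Let
$$\mathfrak M(S)=\sup_{n_{\mathrm d},n,m}\ \inf_{\hat f}\ \sup_{\mathfrak D}\ \mathbb E\,P(\hat f-f_{\mathfrak D})^2.$$
Here $\hat f$ is any estimator. The distribution $\mathfrak D$ satisfies (A1), and its regression function $f_{\mathfrak D}=\mathbb E[\mathrm g_1\mid\mathrm d]$ belongs to $\mathcal F^T_1$.

**Corollary 3.7.** Assume (A2) and (A3), and let $\psi$ have a corner. For $S\ge2$,
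$$\rho_c(S)/\sqrt S\le\mathfrak M(S)\le\rho_C(S)/\sqrt S.$$
Least squares attains the upper bound, which holds without a corner. The same statements hold for $\mathcal F_1^L$ when $L\ge S^*$.

*Proof.* See Section 4.5. ∎

**Remark 3.8 (Comparison with earlier work).**

(i) The bounds in [1, 8, 9, 10] control each gap separately, and they do not tend to zero with $L$. The state estimates in [1, 7] control the difference, but they do not tend to zero with $S$. The table shows what these give for the square loss.

| Argument | Activation | Order of $\mathbb E\,\delta_{L,\mathcal S}$ |
|---|---|---|
| Both estimates of [1] | (A3) | at most $\min\{L^{-1/2},\sqrt{\log(2n_{\mathrm d})/S}\}$ |
| First-order state error, as in [7] | (A3) | at most $L^{-1}$ |
| Theorem 3.5 | corner | worst case $e^{O(L^*)}\min\{L^{-1},((L^*)!\sqrt S)^{-1}\}$ |
| Theorem 3.6 | Lipschitz derivative | worst case $(L\sqrt S)^{-1}$ |

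(ii) To handle a convex hull, we project away the span of a net. This idea is due to Bousquet, Koltchinskii and Panchenko [15, Theorem 1]. Our task is to iterate it through arbitrarily many layers, with a loss that depends only on $T$.

(iii) Nakhleh and Nowak [13] bound the complexity of deep variation balls. Maiale [14] proved a depth separation for them in fixed dimension, by multiplying ridge profiles with amplitudes and averaging. Our construction also multiplies and averages, but over parities and through about $\log^*N$ stages. Its fourth-moment estimate uses the classical BCH construction of four-wise independent signs [17].

**Remark 3.9 (Scope).** These are worst-case results over growing architectures. They do not describe the weights selected by a particular optimizer. Since $L^*\le5$ for $L\le2^{65536}$, the rate in Theorem 3.5 cannot be observed numerically, and we report no experiments. We do not determine the factor $e^{O(L^*)}$. Activations that have neither a corner nor a Lipschitz derivative are covered by Theorem 3.4, but not by a two-sided bound.

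## 4. Proofs

We begin with a standard estimate, proved in Appendix A. Write $\mathbf z=\mathbf V\mathbf x+\mathbf b$, and let $\|\dot\Theta(t)\|$ be the largest $\|\cdot\|_\infty$ norm of the four parameter derivatives.

**Lemma 4.1.** Under (A1)–(A3), all states of (2.1) and (2.2) are bounded in $\|\cdot\|_\infty$ by a constant $M\ge1$. The errors $\mathrm v^l=\mathrm x^l(\mathrm d;\Theta)-\mathbf x(t_l;\mathrm d;\Theta)$ satisfy $\|\mathrm v^l\|_\infty\le C/L$ and
$$\mathrm v^l=\tau\sum_{p<l}\mathbf W(t_p)\big[\psi(\mathbf z(t_p)+\mathbf V(t_p)\mathrm v^p)-\psi(\mathbf z(t_p))\big]-\sum_{p<l}\int_{t_p}^{t_{p+1}}(t_{p+1}-t)\,\ddot{\mathbf x}(t)\,dt.\tag{4.1}$$

### 4.1. Proof of Proposition 3.2

Fix the sample. We identify functions with vectors in the Euclidean space $H=(\mathbb R^S,\|\cdot\|_S)$ and drop the subscript on the norm. For a standard Gaussian vector $\zeta$ in $H$, let $w(A)=\mathbb E\sup_{f\in A}\langle\zeta,f\rangle$.

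The width $w$ is additive under Minkowski sums. It is unchanged by translations, reflections and closed convex hulls. Hence $w(\operatorname{aco}A)\le2w(A)$ if $0\in A$. We use four standard results [18, 19].

- **(G1) Sudakov–Fernique.** Let $\Phi,\Phi_1,\dots,\Phi_q$ map a set $U$ to $H$. If $\|\Phi(u)-\Phi(u')\|^2\le\sum_i\|\Phi_i(u)-\Phi_i(u')\|^2$ for all $u,u'$, then $w(\Phi(U))\le\sum_iw(\Phi_i(U))$.
- **(G2) Sudakov minoration.** An $\eta$-separated subset of $A$ has at most $\exp(C_0w(A)^2/\eta^2)$ points, with $C_0$ absolute.
- **(G3) Gaussian concentration.** If $A_1,\dots,A_J$ lie in the ball of radius $r$ about $0$, then $w(\bigcup_jA_j)\le\max_jw(A_j)+r\sqrt{2\log J}$.
- **(G4) Comparison and symmetrization.** We have $\mathscr R_{\mathcal S}(A)\le\sqrt{\pi/(2S)}\,w(A)$ and $\mathbb E\sup_{f\in\mathcal G}(P-P_S)f\le2\,\mathbb E\mathscr R_{\mathcal S}(\mathcal G)$.

Let $\Pi_E$ be the orthogonal projection onto a subspace $E$. We measure what remains of $A$ after removing $D$ dimensions:
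$$w_D(A)=\inf_{\dim E\le D}w(\Pi_{E^\perp}A).$$
This quantity is nondecreasing in $A$ and unchanged by closed convex hulls. By (G1), enlarging $E$ cannot increase $w(\Pi_{E^\perp}A)$. Taking sums of subspaces therefore gives
$$w_{D+D'}(A+A')\le w_D(A)+w_{D'}(A').\tag{4.2}$$

**Lemma 4.2.** Let $A=-A\subset H$, $w(A)\le M_1$ and $D\ge2$. Let $\Phi:A^q\to H$ satisfy $\|\Phi(f)-\Phi(f')\|^2\le\sum_i\|f_i-f_i'\|^2$. There is $C_1$, depending only on $M_1$, such that the following hold.

(a) The set $\mathcal D=\{\Phi(f)-\Phi(f'):\max_i\|f_i-f_i'\|\le1/D\}$ satisfies
$$w(\mathcal D)\le C_1q\,\big(w_D(A)+D^{-1/4}\big).$$

(b) If $q=1$ and $D'=\exp(C_1D^2)$, then $w_{D'}(\operatorname{aco}\Phi(A))\le C_1\big(w_D(A)+D^{-1/4}\big)$.

*Proof.* Put $\eta=1/D$. Fix $E$ with $\dim E\le D$, and let $\omega=w(\Pi_{E^\perp}A)$. If $A'\subset A$ and $\Pi_EA'$ lies in a ball of radius $2\eta$, then
$$w(A')\le\omega+2\eta\sqrt D=\omega+2D^{-1/2}.\tag{4.3}$$

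Let $\mathcal N$ be a maximal $\eta$-separated subset of $A$. Since $A$ is symmetric, its elements have norm at most $\sqrt{\pi/2}\,w(A)\le2M_1$. Thus $\Pi_EA$ is covered by $(1+4M_1D)^D$ balls of radius $\eta$. Apply (G2) and (4.3) to the part of $A$ above each ball. This gives
$$\log|\mathcal N|\le D\log(1+4M_1D)+C_0D^2(\omega+2D^{-1/2})^2.$$
Consequently $\eta\sqrt{\log|\mathcal N|}\le C_2(\omega+D^{-1/4})$, with $C_2$ depending only on $M_1$.

For $a\in\mathcal N^q$, let
$$Q_a=\{\Phi(f)-\Phi(a):f\in A^q,\ \max_i\|f_i-a_i\|\le2\eta\}.$$
This set lies in the ball of radius $2\eta\sqrt q$. By (G1) and (4.3), $w(Q_a)\le q(\omega+2D^{-1/2})$. Every element of $\mathcal D$ is a difference of two elements of one $Q_a$. Hence (G3) yields
$$w(\mathcal D)\le2q(\omega+2D^{-1/2})+4\eta\sqrt q\,\sqrt{2q\log|\mathcal N|}.$$
Taking the infimum over $E$ proves (a).

For (b), let $E'=\operatorname{span}\Phi(\mathcal N)$. By (G2), $\dim E'\le\exp(C_0M_1^2D^2)$. Every $f\in A$ is within $\eta$ of $\mathcal N$, so $\Pi_{E'^\perp}(\pm\Phi(A))\subset\Pi_{E'^\perp}\mathcal D$. Now apply (a). ∎

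Each use of (b) costs one exponential in the dimension. The next lemma shows that $k$ uses gain a factor of about $k!$.

Let $K(t)$ be the closed absolutely convex hull in $H$ of the constant $1$ and all state coordinates up to time $t$. We include $\mathbf x_i(s)$ for $s\le t$ and $\mathrm x_i^l$ for $lT/L\le t$, over all admissible parameters and all $L,n,m$.

**Lemma 4.3.** We have $w(K(T))\le C$, and $w_D(K(T))\le\rho_C(D)$ for all $D\ge2$.

*Proof.* **Step 1. A recursive inclusion.** Let $K_{\rm in}=\operatorname{aco}\{1,\mathrm d_1,\dots,\mathrm d_{n_{\mathrm d}}\}$, where $\mathrm d_i$ is the $i$-th input coordinate. Let $\Psi(A)=\operatorname{aco}\psi(2BA)$.

Initial states lie in $\Psi(K_{\rm in})$. Up to time $t$, each coordinate of $\mathbf W\psi(\mathbf z)$ lies in $B\Psi(K(t))$. For an integer $k$, put $K_i=K(iT/k)$. Integrating (2.2) gives
$$K_i\subset\Psi(K_{\rm in})+[-1-BT,1+BT]\cdot1+\frac{BT}k\sum_{p=1}^i\Psi(K_p),\qquad1\le i\le k.\tag{4.4}$$
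The same argument covers (2.1), viewed as the integral of a piecewise constant velocity. No relation between $k$ and $L$ is needed.

For nonnegative $a=(a_1,\dots,a_k)$, write $|a|_*=\max_i2^{-i}a_i$. Then
$$2^{-i}\sum_{p\le i}a_p\le2|a|_*.\tag{4.5}$$

**Step 2. The global width.** By (A1), $\sum_i\|\mathrm d_i\|^2\le R^2$, so $w(K_{\rm in})\le\sqrt{1+R^2}$. By (G1) and (4.4), the finite numbers $a_i=w(K_i)$ satisfy
$$a_i\le C+\frac Ck\sum_{p\le i}a_p,$$
with $C$ independent of $k$. Fix $k\ge4C$. Then (4.5) gives $|a|_*\le2C$, and so $w(K(T))\le2^{k+1}C$.

**Step 3. The input layer.** Order the input coordinates by decreasing norm, so that $\|\mathrm d_i\|^2\le R^2/i$. Remove the span of $1$ and the first $\lfloor D\rfloor-1$ coordinates. Bounding a Gaussian maximum by fourth moments gives
$$w_D(K_{\rm in})\le\Big(3\sum_{i\ge\lfloor D\rfloor}R^4i^{-2}\Big)^{1/4}\le CD^{-1/4}.$$

**Step 4. Iteration.** Now let $k$ be large. Set $D_0=k^{4k}$ and $D_{j+1}=\exp(D_j^3)$, and let $a^{(j)}_i=w_{D_j}(K_i)$. Then
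$$1+(k+1)\exp(C_1D_j^2)\le D_{j+1},\qquad D_j^{-1/4}\le k^{-k}.$$
Apply (4.2) to (4.4), using one dimension for the constants. For the other summands use Lemma 4.2(b), with $\Phi$ a constant multiple of $\psi(2B\,\cdot)$. We obtain
$$a^{(j+1)}_i\le Ck^{-k}+\frac Ck\sum_{p\le i}a^{(j)}_p.$$
By (4.5), $|a^{(j+1)}|_*\le Ck^{-k}+(2C/k)|a^{(j)}|_*$. Also $|a^{(0)}|_*\le C$ by Step 2. After $k$ iterations,
$$w_{D_k}(K(T))\le2^k\big(2Ck^{-k}+C(2C/k)^k\big)\le(C'/k)^k.$$

**Step 5. Choice of $k$.** For large $k$, we have $D_{j+1}^4\le2^{D_j^4}$ and $D_0^4\le2^{2^k}$. Hence $D_k\le\operatorname{tow}(k+k^*+2)$.

Let $h=D^*$ be large, and take $k=h-h^*-3\ge h/2$. Then $D_k\le\operatorname{tow}(h-1)<D$. Therefore
$$w_D(K(T))\le(2C'/h)^k\le(2C')^h\,h^{-h}\,h^{h^*+3}\le(4C'/h)^h.$$
Bounded values of $D^*$ are covered by Step 2. ∎

*Proof of Proposition 3.2.* Every function in $K(T)$ is bounded by $M$. Apply Lemma 4.2(a) with $A=K(T)$ and $\Phi(f)_s=\ell(f(\mathrm d_{(s)}),\mathrm g_{(s)})/B_\kappa$. Then use Lemma 4.3 and (G4). ∎

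### 4.2. Proof of Proposition 3.3

We first reduce to ReLU. An *$\varepsilon$-system* is a ReLU network with time-independent parameters of norm at most $\varepsilon$, in which each coordinate is of one of two kinds.

- A *static* coordinate has zero rows in $\mathrm W$ and $\mathrm c$.
- A *dynamic* coordinate has zero rows in $\mathrm U$ and $\mathrm a$, so it starts at $0$.

A *signal* is a linear combination of coordinates whose coefficients have $\ell^1$ norm at most one. Running several $\varepsilon$-systems in parallel gives an $\varepsilon$-system, since the norms are maxima over rows.

**Lemma 4.4.** Let $\psi$ have a corner. There is $0<\varepsilon\le\min\{1,1/T\}$ such that the dynamic coordinates of any $\varepsilon$-system are reproduced exactly by a network with activation $\psi$. This network has constant parameters satisfying (A2) and at most three times the widths. The identity holds for $\|\mathrm d\|_2\le R$, in continuous time and for every $L$.

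*Proof.* Let $s_+\ne s_-$ be the right and left slopes at $u_0$. They are nonnegative, so $s_+^2\ne s_-^2$. For $|v|\le v_0$,
$$v_+=\frac{s_+\psi(u_0+v)+s_-\psi(u_0-v)-(s_++s_-)\psi(u_0)}{s_+^2-s_-^2}.$$
All preactivations of an $\varepsilon$-system with $\varepsilon\le1$ are $O(\varepsilon)$, by the state bound of Lemma 4.1. They are therefore at most $v_0$ in absolute value when $\varepsilon$ is small.

Replace each static coordinate and each hidden unit by the three units above. The new matrices and $\mathrm c$ have norm $O(\varepsilon)$. The biases $\mathrm a,\mathrm b$ have norm at most $|u_0|+\varepsilon$. All these norms are below $B_0$ for small $\varepsilon$. ∎

Fix this $\varepsilon$. To treat both time settings at once, define $\pi_j(t)=t^j/j!$ for (2.2) and $\pi_j(t_l)=\binom lj\tau^j$ for (2.1). In either setting, a dynamic coordinate with velocity $\pi_{j-1}$ equals $\pi_j$. For $j\ge1$,
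$$(t/j)^j\le\pi_j(t)\le T^j/j!,\tag{4.6}$$
where the lower bound requires $l\ge j$ in discrete time.

**Lemma 4.5.** For $N=2^\nu\ge2$, there are $1\le k\le N^*$ and a set $X\subset\mathbb R^{2\nu}$ of $N$ points of norm at most $R/2$ with the following property. For each $F:X\to[-1,1]$, some $\varepsilon$-system of size $O(N^2\log N)$ has a dynamic coordinate equal on $X$ to
$$\lambda\,(\varepsilon^2/8)^k\,N^{-1/2}\,\pi_k(t)\,F,\qquad\lambda=c_0/\sqrt k.$$
Here $c_0=2^{-25}\varepsilon\theta$ and $\theta=\min\{1,R/3\}$. The same system works in continuous time and for every $L$. If $\nu\le128$, then $k=1$.

*Proof.* **Step 1. The scales.** Start from $\nu$, and replace the current value $\nu'$ by $\lceil12\log_2\nu'\rceil$ as long as $\nu'>128$. List the values as $\nu_1<\dots<\nu_k=\nu$, and put $\nu_0=0$.

If $\nu'\le32\operatorname{tow}(i+1)$ with $i\ge2$, the next value is at most $60+12\operatorname{tow}(i)\le32\operatorname{tow}(i)$. Since $\nu\le\operatorname{tow}(N^*-1)$ and $32\operatorname{tow}(2)=128$, we have $k\le N^*$.

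Put $r_j=\nu_j-\nu_{j-1}$ and $N_j=2^{\nu_j}$. For $j\ge2$ we have $r_j^3\le\nu_j^3\le N_{j-1}^{1/4}$, and $r_1\le128$. Thus
$$r_j^3\le2^{21}N_{j-1}^{1/4},\qquad1\le j\le k.\tag{4.7}$$

**Step 2. The points.** Let
$$\Xi_j=\{(x,x^3):x\in\mathbb F_{2^{r_j}}\},$$
identified with a subset of $\{0,1\}^{2r_j}$ through a basis over $\mathbb F_2$.

If four elements of $\Xi_j$ sum to zero modulo $2$, they form two equal pairs. Indeed, let $s=x_1+x_2=x_3+x_4$. The case $s=0$ is immediate. If $s\ne0$, the identity $x_1^3+x_2^3=s^3+sx_1x_2$ forces $x_1x_2=x_3x_4$. The two pairs are then the roots of the same quadratic.

For $\omega$ uniform on $\{0,1\}^{2r_j}$, let $\chi_\omega(\xi)=(-1)^{\omega\cdot\xi}$. The pairing property gives, for real coefficients $a_\xi$,
$$\mathbb E_\omega\Big(\sum_{\xi\in\Xi_j}a_\xi\chi_\omega(\xi)\Big)^4\le3\Big(\sum_{\xi\in\Xi_j}a_\xi^2\Big)^2.\tag{4.8}$$

Let $X_j=\Xi_1\times\dots\times\Xi_j$, so $|X_j|=N_j$. The set $X_0$ is a single point. We identify $X_k$ with a set $X$ of inputs through
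$$\mathrm d=(\theta_1\xi_1,\dots,\theta_k\xi_k),\qquad\theta_j=\theta/(r_j\sqrt k).$$
Then $\|\mathrm d\|_2^2\le2\theta^2\le R^2/4$.

**Step 3. Parities as signals.** The integer $s=\omega\cdot\xi_j$ lies in $\{0,\dots,2r_j\}$, and
$$(-1)^s=(1)_+-2s_++4\sum_{i=1}^{2r_j-1}(-1)^{i+1}(s-i)_+.$$
The absolute values of the coefficients sum to at most $8r_j$. After multiplication by $\varepsilon\theta_j/(2r_j)$, each ReLU in this formula is a static coordinate of an $\varepsilon$-system. By (4.7),
$$\frac{\varepsilon\theta_j}{16r_j^2}\ge\lambda N_{j-1}^{-1/4}=:h_j.$$
Hence $h_j\chi_\omega(\xi_j)$ is a signal.

**Step 4. Induction.** Let $\|\cdot\|_4$ be the $L^4$ norm for the uniform probability measure. We claim that, for every $F$ on $X_j$ with $\|F\|_4\le1$,
$$\lambda(\varepsilon^2/8)^jN_j^{-1/2}\pi_j(t)\,F(\xi_1,\dots,\xi_j)\tag{4.9}$$
is a signal of an $\varepsilon$-system, and a dynamic coordinate if $j\ge1$. For $j=0$, use the static coordinate with constant value $\varepsilon$.

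Let $j\ge1$ and $r=r_j$. For $x\in X_{j-1}$, define
$$F_\omega(x)=2^{-r/2}\sum_{\xi\in\Xi_j}F(x,\xi)\chi_\omega(\xi),\qquad a_\omega=\|F_\omega\|_4.$$
Orthogonality of the characters gives
$$\mathbb E_\omega F_\omega(x)\chi_\omega(\xi)=2^{-r/2}F(x,\xi).\tag{4.10}$$
By (4.8) and Jensen's inequality, $\mathbb E_\omega a_\omega^4\le3\|F\|_4^4$. Hence $\mathbb E_\omega a_\omega\le2$.

For each $\omega$ with $a_\omega>0$, let $z_\omega$ be the signal (4.9) for $F_\omega/a_\omega$ at level $j-1$. Terms with $a_\omega=0$ are omitted. We have $\max|F_\omega/a_\omega|\le N_{j-1}^{1/4}$ and $\varepsilon^2T\le1$, so $|z_\omega|\le h_j$ at all times. Consequently
$$|h_j\chi_\omega+z_\omega|-h_j=\chi_\omega z_\omega.\tag{4.11}$$

Run all these systems in parallel, together with the parities. Add a dynamic coordinate $y$ with velocity
$$\frac\varepsilon4\,\mathbb E_\omega\,a_\omega\Big(\Big|\frac\varepsilon2(h_j\chi_\omega+z_\omega)\Big|-\frac\varepsilon2h_j\Big).$$
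Each absolute value uses two ReLUs. The new rows of $\mathrm V$ and $\mathrm W$, and the new entry of $\mathrm c$, have norm at most $\varepsilon$. By (4.10) and (4.11), the velocity equals
$$\frac{\varepsilon^2}8\,\mathbb E_\omega a_\omega\chi_\omega z_\omega=\lambda(\varepsilon^2/8)^jN_j^{-1/2}\pi_{j-1}(t)F.$$
Thus $y$ equals (4.9), which proves the claim.

Finally, let $s_j$ count the coordinates and hidden units at level $j$. Then $s_0=1$ and $s_j\le4^{r_j}(s_{j-1}+2r_j+4)$. This gives $s_k\le7\nu N^2$. ∎

*Proof of Proposition 3.3.* By (4.6), the amplitude in Lemma 4.5 at time $T$ is at least $(c/k)^kN^{-1/2}$, provided that $L\ge k$ in discrete time. We may take $c\le1$. Since $k\le N^*$, the amplitude is then at least $\rho_{c/e}(N)N^{-1/2}$. Apply Lemma 4.4, list the output coordinate first, and pad with zeros to obtain common widths. ∎

### 4.3. Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* By Lemma 4.1, the two losses differ pointwise by at most $C\sqrt q\,B_\kappa/L$. This gives the first term of the minimum. It also gives the deviation bound, by McDiarmid's inequality.

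For large $L$, the loss differences and their negatives belong to $\mathcal G_D$ with $D=L/C$. Proposition 3.2 and (G4) give the second term. For bounded $L$, use (G1), (G4) and $w(K(T))\le C$ instead. ∎

*Proof of Theorem 3.5.* The upper bound is Theorem 3.4. For the lower bound, we build a network whose continuous output vanishes, while its Euler scheme fits arbitrary binary labels.

Let $N$ be the least power of two with $N\ge\max\{2,\min\{S,L^2\}\}$. Then
$$\min\{S,L^2\}\le N\le2\min\{S,L^2\}.\tag{4.12}$$
Take $X$ and $k$ from Lemma 4.5. We have $k\le L^*+2$. Also $2k\le L$, because $k=1$ unless $L>2^{63}$.

**Step 1. Detecting the discretization.** Introduce dynamic coordinates with
$$\dot y_1=\varepsilon,\qquad\dot y_2=\varepsilon\,(\varepsilon^2T/2-\varepsilon y_1)_+=\varepsilon^3(T/2-t)_+.$$
Put $h=\varepsilon^3T\tau/8$ and $u=y_2-\varepsilon^3T^2/8-h$.

In continuous time, $y_2\le\varepsilon^3T^2/8$, so $u\le-h$ throughout.

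In discrete time, $y_1^l=\varepsilon t_l$ exactly. The trapezoidal rule overestimates the integral of a convex function. Hence, for $l\ge L/2$,
$$y_2^l=\varepsilon^3\tau\sum_{p<l}(T/2-t_p)_+\ge\varepsilon^3\Big(\frac{T^2}8+\frac{T\tau}4\Big).$$
Thus $u^l\ge h$ for $l\ge L/2$.

**Step 2. Gating an interpolant.** Set
$$A=\min\{\lambda(\varepsilon^2/8)^kN^{-1/2},\ h\,k!/T^k\}.$$
For $F:X\to\{0,1\}$, Lemma 4.5 provides the signal $z=A\pi_k(t)F$. By (4.6), $0\le z\le h$. Add the output coordinate
$$\dot y_3=\frac\varepsilon2\Big[\Big(\frac\varepsilon2(u+z)\Big)_+-\Big(\frac\varepsilon2u\Big)_+\Big].$$
The result is still an $\varepsilon$-system, so Lemma 4.4 transfers it to $\psi$.

In continuous time, $u+z\le0$, and therefore $y_3\equiv0$.

In discrete time, $y_3^L=\gamma F$ for a number $\gamma$ independent of $F$ and of the input. All increments of $y_3$ are nonnegative. There are at least $L/3$ indices with $L/2\le l<L$. At each of them, the increment at a point with $F=1$ is $\tau\varepsilon^2A\pi_k(t_l)/4$. By (4.6),
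$$\gamma\ge\frac{\varepsilon^2T}{12}\,A\Big(\frac T{2k}\Big)^k\ge\min\Big\{\frac{\rho_c(L)}{\sqrt N},\ \frac{c^{L^*}}L\Big\}.\tag{4.13}$$

**Step 3. The distribution.** Let $\mathrm d$ be uniform on $X$. Let $\mathrm g_1=\pm R/2$ have an independent uniform sign, and set the other label coordinates to zero. The two losses differ by $\gamma^2F-2\gamma\mathrm g_1F$. The two gaps therefore differ by
$$\sum_{x\in X}F(x)\big(\alpha_x+\gamma RZ_x/S\big).$$
Here $\alpha_x$ depends only on the sampled inputs, and $Z_x$ is the sum of the label signs observed at $x$.

The largest absolute value of this sum over $F$ is at least $\frac12\sum_x|\alpha_x+\gamma RZ_x/S|$. Given the inputs, $Z_x$ is symmetric, so removing $\alpha_x$ cannot increase the expectation.

With $p=S/N$, we have $\mathbb EZ_x^2=p$ and $\mathbb EZ_x^4\le p+3p^2$. Hölder's inequality gives $\mathbb E|Z_x|\ge p/\sqrt{1+3p}$. Hence
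$$\Delta(L,S)\ge\frac{\gamma R}{2\sqrt{1+3S/N}}\ge\frac{\gamma R}4\min\{1,\sqrt{N/S}\}.$$
Combining this with (4.12) and (4.13) proves the lower bound. The bounds on the dimensions follow from $N\le2L^2$. ∎

### 4.4. Proof of Theorem 3.6

Fix the sample and write $K=K(T)$. Define
$$K'=\operatorname{aco}(K\cup\Psi(K)),\qquad J=\operatorname{aco}\big(K'\cup\{\psi'(z)f:z\in2BK,\ f\in K'\}\big).$$
These classes are uniformly bounded. The map $(z,f)\mapsto\psi'(z)f$ is Lipschitz on bounded sets. Thus (G1) and Lemma 4.3 give $w(J)\le C$.

Every coordinate of $\dot{\mathbf z}=\dot{\mathbf V}\mathbf x+\mathbf V\dot{\mathbf x}+\dot{\mathbf b}$ lies in $C(1+\|\dot\Theta(t)\|)K'$. Therefore, for almost every $t$, every coordinate of
$$\ddot{\mathbf x}=\dot{\mathbf W}\psi(\mathbf z)+\mathbf W\big(\psi'(\mathbf z)\odot\dot{\mathbf z}\big)+\dot{\mathbf c}$$
lies in $C(1+\|\dot\Theta(t)\|)J$, where $\odot$ is the entrywise product. By (A2), $\int_0^T\|\dot\Theta\|\,dt\le C$. Each coordinate of the last sum in (4.1) consequently belongs to $C\tau J$.

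Let $\mathcal E_l$ be the closed absolutely convex hull of all coordinates of $\mathrm v^l$, as $\Theta$ varies. Its members are bounded by $C\tau$. On $|v|\le C\tau$, the function $\psi(z+v)-\psi(z)$ is $C$-Lipschitz in $v$ and $C\tau$-Lipschitz in $z$. By (G1),
$$w\big(\operatorname{aco}\{\psi(z+v)-\psi(z):z\in2BK,\ v\in B\mathcal E_p\}\big)\le C\big(w(\mathcal E_p)+\tau\big).$$
Equation (4.1) now gives
$$w(\mathcal E_l)\le C\tau+C\tau\sum_{p<l}\big(w(\mathcal E_p)+\tau\big).$$
By the discrete Grönwall inequality, $w(\mathcal E_L)\le C\tau$.

The loss difference is $v(2x+v-2\mathrm g_1)$, with $x\in K$ and $v\in\mathcal E_L$. It is $C$-Lipschitz in $v$ and $C\tau$-Lipschitz in $x$. By (G1), these differences and their negatives form a class of width at most $C\tau$. Then (G4) proves the upper bound.

For the lower bound, take $n=1$ and $\mathbf c(t)=\beta t$, with $\beta>0$ a constant small enough for (A2). Set all other parameters to zero. Then $\mathbf x(T)-\mathrm x^L=\beta T\tau/2$. With $\mathrm d=0$ and uniform labels $\pm R/2$, the gaps differ in absolute value by $\beta T\tau|P_S\mathrm g_1|$. The expectation of this quantity is at least $c/(L\sqrt S)$. ∎

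### 4.5. Proof of Corollary 3.7

**Upper bound.** Write $f_0=f_{\mathfrak D}$ and $\ell_f=(f-\mathrm g_1)^2$. Let $\hat f\in\mathcal F_1^T$ minimize $P_S\ell_f$ up to $1/S$. Put
$$\Gamma=\sup_f|(P-P_S)(\ell_f-\ell_{f_0})|+\sup_f|(P-P_S)(f-f_0)^2|.$$
Lemma 4.3, (G1) and (G4) give $\mathbb E\Gamma\le C/\sqrt S$. By McDiarmid's inequality, $\Gamma\le S^{-1/4}$ outside an event of probability $C/S$.

Suppose that $\Gamma\le S^{-1/4}$. Since $P(\ell_f-\ell_{f_0})=P(f-f_0)^2$, the estimator belongs to the deterministic class
$$\mathcal F_0=\{f\in\mathcal F_1^T:P(f-f_0)^2\le2S^{-1/4}\}.$$
On the same event, every $f\in\mathcal F_0$ satisfies $\|f-f_0\|_S\le2S^{-1/8}$.

All functions involved are bounded, so the exceptional event contributes $O(1/S)$. For large $S$, symmetrization and Proposition 3.2 with $D=S^{1/8}/2$ give
$$\mathbb E\,P(\hat f-f_0)^2\le\mathbb E\sup_{f\in\mathcal F_0}(P-P_S)(\ell_f-\ell_{f_0})+\frac CS\le\frac{\rho_C(S)}{\sqrt S}.$$
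Bounded values of $S$ are absorbed into $C$.

**Lower bound.** Let $\rho=\rho_c(S)$, with $c$ small enough for Proposition 3.3 and for $\rho\le\min\{1/2,R/4\}$. Let $N$ be the least power of two with $N\ge\max\{2,\rho\sqrt S\}$. Then $N\le S$. Put $a=\rho/\sqrt N$.

By Proposition 3.3, every pattern $aF$ with $F\in\{-1,1\}^X$ is realized. Take $\mathrm d$ uniform on $X$, and labels $\pm R/2$ with conditional mean $aF(\mathrm d)$. If two patterns differ at one point, the Kullback–Leibler divergence between the laws of the samples is at most $CSa^2/N\le C$.

We use Assouad's lemma [20, Theorem 2.12]: if neighboring patterns have divergence at most $\alpha$, every estimator of $F$ has worst-case expected Hamming error at least $Ne^{-\alpha}/4$. Each wrong sign of $\hat f$ contributes at least $a^2/N$ to the risk. Thus
$$\mathfrak M(S)\ge ca^2=c\rho^2/N\ge c'\rho/\sqrt S.$$
Both arguments apply unchanged to $\mathcal F_1^L$ when $L\ge S^*$. ∎

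## 5. Conclusion

The generalization gap of a norm-bounded ResNet converges to that of its continuous-time limit on the scale $1/\sqrt S$, uniformly in the sample size and the widths. The speed depends on the regularity of the activation. A Lipschitz derivative gives the rate $1/L$, while one corner slows it to $e^{O(\log^*L)}/(\log^*L)!$. In the latter case, each stage of composition can raise the number of effective dimensions by one exponential, and $k$ ordered stages in time $T$ carry the weight $T^k/k!$. It remains open to identify the exponential factor, and to find the sharp rate when the input dimension is fixed.

## Appendix A. Proof of Lemma 4.1

By (A1)–(A3), the initial state is bounded by $\mathrm{Lip}_\psi B(R+1)$. The velocity at a state $\mathrm x$ is bounded by $\mathrm{Lip}_\psi B^2(\|\mathrm x\|_\infty+1)+B$. Grönwall's inequality, in its continuous and discrete forms, gives $M$. This part uses only the pointwise bounds in (A2).

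The parameter paths are absolutely continuous and $\psi$ is Lipschitz. Hence $\dot{\mathbf x}$ is absolutely continuous, with $\|\ddot{\mathbf x}(t)\|_\infty\le C(1+\|\dot\Theta(t)\|)$ almost everywhere. Taylor's formula reads
$$\mathbf x(t_{p+1})=\mathbf x(t_p)+\tau\dot{\mathbf x}(t_p)+\int_{t_p}^{t_{p+1}}(t_{p+1}-t)\ddot{\mathbf x}(t)\,dt.$$
Subtracting this from (2.1) and summing gives (4.1). By Cauchy–Schwarz, $\int_0^T\|\dot\Theta\|\,dt\le4B\sqrt T$. Therefore
$$\|\mathrm v^l\|_\infty\le C\tau+C\tau\sum_{p<l}\|\mathrm v^p\|_\infty,$$
and the discrete Grönwall inequality completes the proof. ∎
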